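\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\all}{\mathrm{all}}
\DeclareMathOperator{\sgn}{sgn}

\title{Divergences Strongly Convex in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study divergences on finite alphabets that are strongly convex in their first argument with respect to total variation, with the constant of Pinsker's inequality. Let $L,L'$ be independent copies of the positive part of the information density of a weighted family of distributions. We bound the average divergence to the barycenter from below by $\E(L+L')/2$ for $f$-divergences, by $\E\sqrt{LL'}$ under data processing alone, and by $\E\min\{L,L'\}$ in general. Each bound holds up to a factor $1-\varepsilon$ and an additive constant depending only on $\varepsilon$. All three are attained to this accuracy for every finitely supported law of $e^L$ on the positive integers. We also characterize the $f$-divergences in this class, and construct a data processing divergence in the class that is smallest up to a universal factor.
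\end{abstract}

\section{Introduction}

Ali and Silvey \cite{AS} and Csisz\'ar \cite{Cs} attached to each convex $f:(0,\infty)\to\R$ with $f(1)=0$ the divergence $D_f(P||Q)=\sum_x Q(x)f(P(x)/Q(x))$. Melbourne \cite{Mel} singled out the $\kappa$-convex ones, those for which $f(x)-\kappa x^2/2$ is still convex. He showed that $\frac\kappa2\chi^2$ is the smallest of them, and that for distributions $P_\theta$ with weights $\mu_\theta$ and barycenter $P=\sum_\theta\mu_\theta P_\theta$ they satisfy\footnote{This is Proposition 2.7 of \cite{Mel}. Its proof gives the constant displayed here, which is twice the stated one.}
\begin{align}\label{eq:mel}
 \sum_\theta\mu_\theta D_f(P_\theta||Q)\geq D_f(P||Q)+2\kappa\sum_\theta\mu_\theta|P_\theta-P|_{TV}^2 .
\end{align}
The choice $Q=P$ bounds the average divergence to the barycenter from below.

There is room for improvement in both the hypothesis and the conclusion. The relative entropy is not $\kappa$-convex for any $\kappa>0$, yet it satisfies \eqref{eq:mel} with $\kappa=1$. Also, the last term of \eqref{eq:mel} never exceeds $2\kappa$, however many well separated members the family has. We therefore take \eqref{eq:mel}, with $\kappa=1$, as the definition of a \emph{TV-convex} divergence, and ask how large such a divergence is forced to be.

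The answer depends on what else is required of a divergence. Let all alphabets be finite, draw $\theta\sim\mu$ and $X\sim P_\theta$, and let $L,L'$ be independent copies of $\big(\log\frac{P_\theta(X)}{P(X)}\big)_+$. Theorem \ref{thm:main} gives the following lower bounds for the average divergence to the barycenter.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Class of TV-convex divergences & Lower bound\\
\hline\hline
$f$-divergences & $\Lambda_f\coloneqq\E\,(L+L')/2$\\
\hline
monotone under data processing & $\Lambda_\mon\coloneqq\E\sqrt{LL'}$\\
\hline
all & $\Lambda_\all\coloneqq\E\min\{L,L'\}$\\
\hline
\end{tabular}
\end{center}
Each holds up to a factor $1-\varepsilon$ and an additive constant that depends only on $\varepsilon$. For every finitely supported law of $e^L$ on the positive integers, a single family attains all three to the same accuracy. The ratios between consecutive rows can be arbitrarily large.

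The question has a history outside \cite{Mel}. Lugosi and Neu \cite{LN} bound generalization error by the average of any strongly convex dependence measure, and remark that they lack a general way to treat the strong convexity of $f$-divergences. For the total variation norm on finite alphabets, we give a criterion and show how small their dependence measure can be. Optimal strongly convex functions are described abstractly by martingale inequalities \cite{Pis,SST}. The explicit lower bounds closest to ours concern the full simplex, where all three rows equal $\log n$ \cite{CB,SG}, and quantiles of a set of experts \cite{Neg}. In the other direction, $f$-divergences of growth $x\sqrt{\log x}$ can replace the square root of the relative entropy in regret and PAC-Bayes bounds \cite{Neg,ZCP,Kuz}. These foreshadow the second row, although they are not TV-convex. We know of no earlier form of the third row for general families.

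The paper is arranged as follows. Section \ref{sec:tv} contains the definitions and two standard lemmas. In Section \ref{sec:skew} we prove that the minimal TV-convex $f$-divergences are the rescaled skew relative entropies, a curve joining $\chi^2/2$ to the relative entropy. In Section \ref{sec:dp} we find the smallest monotone TV-convex divergence, up to a universal factor everywhere and up to $1+\varepsilon$ for large values. It follows that the relative entropy is exactly the smallest one that is subadditive on tensor powers. Section \ref{sec:bary} treats arbitrary divergences, using the Bayes estimator of a random code, and constructs the extremal families.

\subsection*{Notation}
All alphabets and index sets are finite, and logarithms are natural. The letter $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$; both may change from line to line. We write $\mathcal P(\X)$ for the distributions on $\X$, $u$ for a uniform distribution, and $\|\cdot\|$ for the $\ell_1$ norm, so that $\|P-Q\|=2|P-Q|_{TV}$. The second argument of a divergence always has full support, unused letters being deleted. We set $f(0)=\lim_{x\downarrow0}f(x)$, and $D$ is the relative entropy.

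A \emph{family} consists of distributions $P_\theta\in\mathcal P(\X)$ and weights $\mu_\theta>0$ that sum to one. Its barycenter $P$, the variable $L$, and the three quantities $\Lambda$ are as above. The standard normal distribution function is $\Phi$, and $Z_{(1)}\geq\dots\geq Z_{(n)}$ are the order statistics of $n$ independent standard normal variables.

\section{Strong convexity in total variation}\label{sec:tv}

\begin{defn}
A function $F:\mathcal P(\X)\to\R\cup\{\infty\}$ is $\kappa$-convex in total variation if, for all $P,P'$ and $t\in(0,1)$,
\begin{align}\label{eq:def}
 F((1-t)P+tP')+\frac\kappa2\,t(1-t)\|P-P'\|^2\leq(1-t)F(P)+tF(P').
\end{align}
\end{defn}

A function given on a convex subset of $\mathcal P(\X)$ is extended by $\infty$. The first lemma identifies \eqref{eq:def} with the property \eqref{eq:mel}.

\begin{lem}\label{lem:jensen}
For $\kappa\geq 0$, the function $F$ is $\kappa$-convex in total variation if and only if every family satisfies
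\[
 \sum_\theta\mu_\theta F(P_\theta)\geq F(P)+\frac\kappa2\sum_\theta\mu_\theta\|P_\theta-P\|^2 .
\]
\end{lem}

\begin{proof}
For families with two members this is \eqref{eq:def}. Conversely, assume \eqref{eq:def} and that the left side is finite. Then $F(P)$ is finite, and
\begin{align*}
 F(P)&\leq\sum_\theta\mu_\theta F((1-t)P+tP_\theta)\\
 &\leq(1-t)F(P)+t\sum_\theta\mu_\theta\Big(F(P_\theta)-\frac\kappa2(1-t)\|P_\theta-P\|^2\Big).
\end{align*}
Subtract $(1-t)F(P)$, divide by $t$, and let $t\to0$.
\end{proof}

\begin{defn}
A divergence $\D$ assigns a value $\D(P||Q)\in[0,\infty]$ to pairs of distributions on every alphabet, with $\D(Q||Q)=0$. It is TV-convex if each $\D(\cdot||Q)$ is $1$-convex in total variation. It is monotone if $\D(PW||QW)\leq\D(P||Q)$ for every Markov kernel $W$.
\end{defn}

Other positive values of $\kappa$ are recovered by scaling. The next lemma uses the classical random sign argument, as in the work of Mertens and Zamir \cite{MZ} and De Meyer \cite{DM} on the variation of martingales, and in the lower bound for prediction with experts \cite{CB}.

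\begin{lem}\label{lem:gauss}
Let $F$ be $\kappa$-convex in total variation on $\mathcal P(\{1,\dots,n\})$ and invariant under permutations. If $p_1\geq\dots\geq p_n$, then
\[
 F(p)\geq F(u)+\frac\kappa2\Big(\sum_ip_i\,\E Z_{(i)}\Big)^2 .
\]
\end{lem}

\begin{proof}
Assume $F(p)<\infty$. Let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{-1,1\}^n$, with sum $S$. Let $p^S$ be the rearrangement of $p$ whose coordinates are ordered like those of $S$, with ties broken uniformly at random. The martingale $M_k=\E[p^S\,|\,\xi_1,\dots,\xi_k]$ starts at $u$, and $\E F(M_T)\leq F(p)$. Lemma \ref{lem:jensen} at each step, followed by the Cauchy--Schwarz inequality, gives
\[
 F(p)-F(u)\geq\frac\kappa2\sum_k\E\|M_k-M_{k-1}\|^2\geq\frac{\kappa}{2T}\Big(\sum_k\E\langle\xi_k,M_k-M_{k-1}\rangle\Big)^2 .
\]
The last sum equals $\E\langle S,p^S\rangle=\sum_ip_i\E S_{(i)}$, where $S_{(i)}$ is the $i$th largest coordinate of $S$. Since $S/\sqrt T$ is bounded in $L^2$, the central limit theorem finishes the proof.
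\end{proof}

\section{Skew divergences}\label{sec:skew}

For $t\in[0,1]$ define $f_t$ by $f_t(1)=f_t'(1)=0$ and $f_t''(x)=1/(1-t+tx)$. Then
\[
 D_{f_0}(P||Q)=\frac12\chi^2(P||Q),\qquad D_{f_t}(P||Q)=\frac1{t^2}D(tP+(1-t)Q\,||\,Q)\quad(t>0).
\]

\begin{thm}\label{thm:f}
An $f$-divergence is TV-convex if and only if $f-f_t$ is convex for some $t\in[0,1]$.
\end{thm}

\begin{proof}
For $M=(1-s)P+sP'$, the compensation identity and Pinsker's inequality give
\begin{align*}
 (1-s)D(P||Q)+sD(P'||Q)-D(M||Q)&=(1-s)D(P||M)+sD(P'||M)\\
 &\geq\tfrac12s(1-s)\|P-P'\|^2 .
\end{align*}
So $D$ is TV-convex. The map $P\mapsto tP+(1-t)Q$ multiplies distances by $t$. Hence $D_{f_t}$ is TV-convex for $t>0$, and for $t=0$ by taking a limit. Adding the convex function $D_{f-f_t}(\cdot||Q)$ preserves \eqref{eq:def}.

Now suppose that $D_f$ is TV-convex. Being convex, $f$ has a second order Taylor expansion at almost every point. Take two such points $x<1<y$, and put $a=(y-1)/(y-x)$, so that $ax+(1-a)y=1$. Let $Q=(\frac a2,\frac a2,\frac{1-a}2,\frac{1-a}2)$. For $v,w\geq0$ and small $\varepsilon$, let $P_\pm$ have density
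\[
 (x\pm\varepsilon v,\ x\mp\varepsilon v,\ y\pm\varepsilon w,\ y\mp\varepsilon w)
\]
with respect to $Q$. Applying \eqref{eq:def} at the midpoint of $P_+$ and $P_-$ and letting $\varepsilon\to0$, we find
\[
 af''(x)v^2+(1-a)f''(y)w^2\geq(av+(1-a)w)^2 .
\]
In particular $f''(x),f''(y)>0$. Write $g=1/f''$ and choose $v=g(x)$, $w=g(y)$. This yields $ag(x)+(1-a)g(y)\leq1$, that is,
\[
 \frac{g(y)-1}{y-1}\leq\frac{1-g(x)}{1-x}.
\]
If $t$ is the supremum of the left side over $y$, then $0<g(z)\leq1-t+tz$ for almost every $z>0$. This forces $t\in[0,1]$, and $f''\geq f_t''$ almost everywhere. The singular part of the distributional second derivative of $f$ is nonnegative, so $f-f_t$ is convex.
\end{proof}

The hypothesis of \cite{Mel} is the case $t=0$. No value of $t$ can be omitted, since $f_t''-f_s''$ changes sign at $1$ when $s\neq t$. For example, the $\alpha$-divergence, with $f''(x)=x^{(\alpha-3)/2}$, is TV-convex exactly when $1\leq\alpha\leq3$. For uniform $Q$, the strong convexity of $D_{f_t}$ appears in \cite[Lemma 3.1]{SG}.

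\begin{cor}\label{cor:f}
A TV-convex $f$-divergence satisfies $D_f(P||Q)\geq\E_P\big(\log\frac PQ\big)_+-1$.
\end{cor}

\begin{proof}
For some $t$ we have $D_f-D_{f_t}=D_{f-f_t}\geq0$. Moreover $f_t\geq0$ everywhere. On $[1,\infty)$ we have $f_t''\geq f_1''$, so that $f_t(x)\geq x\log x-x$ there.
\end{proof}

\section{Monotone divergences}\label{sec:dp}

\begin{defn}
Let $r=P/Q$, and let $r^*:(0,1)\to[0,\infty)$ be the nonincreasing step function whose law under Lebesgue measure is that of $r$ under $Q$. Set
\begin{align}\label{eq:G}
 G(P||Q)\coloneqq\int_0^1r^*(v)\,\Phi^{-1}(1-v)\,dv=\int_0^\infty\Gamma\big(Q(r>s)\big)\,ds,
\end{align}
where $\Gamma(a)=\int_0^a\Phi^{-1}(1-v)\,dv$.
\end{defn}

Thus $G$ is the largest possible covariance of the likelihood ratio with a standard normal variable; the same functional of a law appears in \cite{DM}. The Gaussian isoperimetric function $\Gamma$ is concave and symmetric about $1/2$. It satisfies $\Gamma(a)\sim a\sqrt{2\log(1/a)}$ as $a\to0$, and $a(1-a)\leq2\Gamma(a)$. The following estimate is proved in the appendix.

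\begin{lem}\label{lem:G}
For all $P$ and $Q$, $\ \big|G(P||Q)-\E_P\sqrt{2(\log r)_+}\,\big|\leq C$.
\end{lem}

\begin{thm}\label{thm:dplow}
Every monotone TV-convex divergence satisfies
\[
 \D(P||Q)\geq\tfrac12\,G(P||Q)^2 .
\]
\end{thm}

\begin{proof}
Divide $(0,1)$ into intervals of lengths $Q(x)$, in order of decreasing $r(x)$. Consider the kernel that sends $x$ to a uniform point $v$ of its interval and outputs $\lceil nv\rceil$. It maps $Q$ to $u$, and $P$ to the nonincreasing vector $p_i=\int_{(i-1)/n}^{i/n}r^*$. Monotonicity makes $\D(\cdot||u)$ invariant under permutations, so by Lemma \ref{lem:gauss},
\[
 \D(P||Q)\geq\D(p||u)\geq\frac12\Big(\int_0^1r^*(v)\,\E Z_{(\lceil nv\rceil)}\,dv\Big)^2 .
\]
If $\Phi_n$ is the empirical distribution function of the normal sample, then
\[
 \E\int_0^1\big|Z_{(\lceil nv\rceil)}-\Phi^{-1}(1-v)\big|\,dv=\E\int_\R|\Phi_n-\Phi|\leq\frac1{\sqrt n}\int_\R\sqrt{\Phi(1-\Phi)} .
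\]
As $r^*$ is bounded, letting $n\to\infty$ gives the claim.
\end{proof}

We now show that one divergence nearly attains this bound for all pairs at once. The construction borrows the potential $e^{g^2/\tau}$, with $\tau$ tuned to $g$, from the NormalHedge algorithm \cite{CFH}.

\begin{thm}\label{thm:dpup}
For every $\varepsilon>0$ there is a monotone TV-convex divergence $\D_\varepsilon$ such that, for all $P$ and $Q$,
\[
 \D_\varepsilon(P||Q)\leq\frac{1+\varepsilon}2\,G(P||Q)^2+C_\varepsilon\min\{1,G(P||Q)^2\}.
\]
In particular, $\D_1\leq C\,\D$ for every monotone TV-convex divergence $\D$.
\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$, and put $B=e^{1+1/\delta}$, $\eta=\delta/B$ and $A=4+6\delta$. For $g:\X\to\R$ let
\begin{align}\label{eq:psi}
 \Psi_Q(g)=\inf_{\tau>0}\tau\big(1+\eta\,\E_Qe^{g^2/\tau}\big),
\end{align}
and define
\[
 \D_\varepsilon(P||Q)=A\sup_g\big\{\E_Pg-\E_Qg-\Psi_Q(g)\big\}.
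\]
This is a divergence because $\Psi_Q\geq0=\Psi_Q(0)$. It is monotone because $\Psi_Q(Wg)\leq\Psi_{QW}(g)$, by Jensen's inequality.

Note that $\Psi_Q(cg)=c^2\Psi_Q(g)$ and $\Psi_Q(g)\leq\|g\|_\infty^2\Psi_Q(1)$. For $g\neq0$, the expression minimized in \eqref{eq:psi} tends to infinity as $\tau\to0$ and as $\tau\to\infty$, locally uniformly in $g$. Hence $\Psi_Q$ is continuous, and the infimum is attained when $g\neq0$. At a minimizer $\tau$, with $z=g^2/\tau$, differentiation in $\tau$ gives
\[
 \E_Q(z-1)e^z=1/\eta=B\log B-B .
\]
The function $y\log y-y$ is convex and increasing on $[1,\infty)$, so Jensen's inequality yields
\begin{align}\label{eq:B}
 \E_Qe^z\leq B .
\end{align}

We first prove TV-convexity. Let $\|\sigma\|_\infty\leq1$ and $g\neq0$, and keep the minimizer $\tau$ for $g$ fixed. The smooth function $h\mapsto\tau(1+\eta\E_Qe^{(g+h\sigma)^2/\tau})$ lies above $\Psi_Q(g+h\sigma)$ and touches it at $h=0$. Its second derivative there is at most
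\[
 \eta\,\E_Q(2+4z)e^z=4+6\eta\,\E_Qe^z\leq A .
\]
A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. Therefore $h\mapsto\Psi_Q(g+h\sigma)-Ah^2/2$ is concave on every such line that avoids the origin. On a line through the origin $\Psi_Q$ is a quadratic in $h$, so the same conclusion holds.

Given $P,P'$ and $M=(1-t)P+tP'$, take $\sigma=\sgn(P'-P)$ and any $g$ and $h$. Use $g-th\sigma$ in the supremum for $P$, and $g+(1-t)h\sigma$ in that for $P'$. By the concavity just proved,
\begin{align*}
 \frac{(1-t)\D_\varepsilon(P||Q)+t\D_\varepsilon(P'||Q)}A\geq\ &\E_Mg-\E_Qg-\Psi_Q(g)\\
 &+t(1-t)\Big(h\|P-P'\|-\frac{Ah^2}2\Big).
\end{align*}
Choosing $h=\|P-P'\|/A$ and taking the supremum over $g$ gives \eqref{eq:def} with $\kappa=1$.

It remains to bound $\D_\varepsilon$. Write $g=\sqrt\tau\,y$, with $\tau$ the minimizer. By \eqref{eq:B} and $\Psi_Q(g)\geq\tau$,
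\[
 \D_\varepsilon(P||Q)\leq A\sup_{\tau\geq0}\{\sqrt\tau N-\tau\}=\frac A4N^2,\qquad N\coloneqq\sup\big\{\E_Py-\E_Qy:\ \E_Qe^{y^2}\leq B\big\}.
\]
For such a $y$ and a set $S$ with $Q(S)=a\in(0,1)$, Jensen's inequality gives $|\E_Q[y|S]|\leq\sqrt{\log(B/a)}$. Hence
\begin{align*}
 \E_Q[(y-\E_Qy)\mathbf 1_S]&=a(1-a)\big(\E_Q[y|S]-\E_Q[y|S^c]\big)\\
 &\leq a(1-a)\Big(\sqrt{\log\tfrac Ba}+\sqrt{\log\tfrac B{1-a}}\Big)\leq\frac{1+\delta}{\sqrt2}\,\Gamma(a)+C_\delta\,a(1-a).
\end{align*}
In the last step the first term suffices near $a=0$ and $a=1$, and the second covers the remaining compact interval. Take $S=\{r>s\}$ and integrate over $s>0$. The left side integrates to $\E_Py-\E_Qy$. Since $\int_0^\infty Q(r>s)\,ds=1$ and $a(1-a)\leq2\Gamma(a)$, formula \eqref{eq:G} gives
\[
 N\leq\frac{1+\delta}{\sqrt2}\,G+C_\delta\min\{1,2G\}.
\]
The stated bound follows once $\delta$ is small in terms of $\varepsilon$. The last assertion then follows from Theorem \ref{thm:dplow}.
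\end{proof}

\begin{cor}\label{cor:KL}
Let $\D$ be monotone and TV-convex, and suppose that $\D(P^{\otimes k}||Q^{\otimes k})\leq k\D(P||Q)$ for all $P,Q,k$. Then $\D\geq D$.
\end{cor}

\begin{proof}
Theorem \ref{thm:dplow} gives $\D(P||Q)\geq G(P^{\otimes k}||Q^{\otimes k})^2/(2k)$. By Lemma \ref{lem:G} and the law of large numbers, the right side tends to $D(P||Q)$.
\end{proof}

The relative entropy itself satisfies these hypotheses. For the structure of monotone divergences that are exactly additive, see \cite{MPST}.

\section{Barycenter bounds and the Bayes estimator}\label{sec:bary}

Without monotonicity, $\D(\cdot||P)$ is an arbitrary nonnegative strongly convex function vanishing at $P$. It has no symmetry to which Lemma \ref{lem:gauss} could be applied, so we create one by sampling. Given a family, write
\[
 V(\gamma)\coloneqq\sum_\theta\mu_\theta\sum_x\big(P_\theta(x)-\gamma P(x)\big)_+=\E(1-\gamma e^{-L})_+,\qquad\gamma\geq1 .
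\]
This function is nonincreasing, and $V(1)$ is the mean total variation distance to the barycenter.

\begin{thm}\label{thm:low}
Let $F$ be $1$-convex in total variation and finite at each member of a family. Then $J\coloneqq\sum_\theta\mu_\theta F(P_\theta)-F(P)$ satisfies
\begin{align}\label{eq:dyadic}
 J\geq\frac12\sum_{k=0}^\infty V(2^k)^2 .
\end{align}
Moreover, if $\Lambda_\all\geq2$, then
\begin{align}\label{eq:sharp}
 J\geq\Lambda_\all-C\sqrt{\Lambda_\all\log\Lambda_\all}\,.
\end{align}
\end{thm}

The term $k=0$ of \eqref{eq:dyadic} is a bound of the type \eqref{eq:mel}. Summing such terms along a geometric sequence of mixtures follows the pattern of Tops{\o}e's series for the relative entropy \cite{Top}, which is also used in \cite{Mel}. Here the mixtures are random. The estimate \eqref{eq:DT} below is a variant of the random coding bounds in \cite{PPV}.

\begin{proof}
Let $\theta_1,\theta_2,\dots$ be independent with law $\mu$, and put
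\[
 \bar P_M=\frac1M\sum_{k=1}^MP_{\theta_k},\qquad a(M)=\E F(\bar P_M).
\]
Then $a(1)=\sum_\theta\mu_\theta F(P_\theta)$ and $F(P)\leq a(M)\leq a(1)$. Fix $M\geq1$ and $n\geq2$, and let $R_1,\dots,R_n$ be independent copies of $\bar P_M$. We claim that
\begin{align}\label{eq:embed}
 \E\Big\|\sum_jh_jR_j\Big\|\geq V((n-1)M)\,\|h\|\qquad\text{whenever }\sum_jh_j=0 .
\end{align}

Let $T_i(x)$ be the probability that the Bayes estimator $\arg\max_jR_j(x)$ returns $i$, given $R_1,\dots,R_n$, when ties are broken uniformly. By symmetry, $\E\sum_xT_i(x)R_j(x)$ takes one value $\alpha$ for $i=j$, and the value $\beta=(1-\alpha)/(n-1)$ for $i\neq j$. The function $\sum_i\sgn(h_i)T_i$ is bounded by $1$ in absolute value. Pairing it with $\sum_jh_jR_j$ shows that the left side of \eqref{eq:embed} is at least
\[
 (\alpha-\beta)\|h\|=\frac{n\alpha-1}{n-1}\,\|h\| .
\]
To estimate $n\alpha=\E\sum_x\max_jR_j(x)$, start from the pointwise inequality
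\[
 \max_jR_j\geq R_1+\sum_{j=2}^n\Big(R_j-\sum_{i<j}R_i\Big)_+ .
\]
Apply Jensen's inequality conditionally on $R_j$, and then use that $y\mapsto(y-c)_+$ is superadditive on $[0,\infty)$ for $c\geq0$. At each letter $x$ this gives
\[
 \E\Big(R_j-\sum_{i<j}R_i\Big)_+\geq\E\big(R_j-(n-1)P\big)_+\geq M\,\E\Big(\frac{P_{\theta_1}}M-(n-1)P\Big)_+ .
\]
Summing over $j$ and $x$, we obtain
\begin{align}\label{eq:DT}
 n\alpha\geq1+(n-1)V((n-1)M),
\end{align}
which proves \eqref{eq:embed}.

The function $\bar F(w)=\E F(\sum_jw_jR_j)$ on $\mathcal P(\{1,\dots,n\})$ is invariant under permutations. By \eqref{eq:def}, \eqref{eq:embed} and Jensen's inequality, it is $V((n-1)M)^2$-convex in total variation. It equals $a(M)$ at each vertex and $a(nM)$ at $u$. For $n=2$, inequality \eqref{eq:def} at the midpoint gives $a(M)-a(2M)\geq V(M)^2/2$. Summing over $M=2^k$ proves \eqref{eq:dyadic}.

For general $n$, let $z_n=\E Z_{(1)}$ and $\ell=\log n$. Lemma \ref{lem:gauss} gives $a(M)-a(nM)\geq z_n^2V(nM)^2/2$. Sum over $M=n^k$, and use that $V$ is nonincreasing and at most $1$:
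\[
 J\geq\frac{z_n^2}2\sum_{k\geq1}V(n^k)^2\geq\frac{z_n^2}{2\ell}\Big(\int_0^\infty V(e^s)^2ds-\ell\Big).
\]
Let $Y,Y'$ be standard exponential variables, independent of each other and of $L,L'$. Then $V(e^s)=\Prob(L-Y>s)$, so
\[
 \int_0^\infty V(e^s)^2ds=\E\big(\min\{L-Y,L'-Y'\}\big)_+\geq\Lambda_\all-\E\max\{Y,Y'\}=\Lambda_\all-\frac32 .
\]
We use the classical estimates $2\ell-\log\ell-C\leq z_n^2\leq2\ell$; see \cite[\S28.6]{Cra} for the expansion of $z_n$. They give
\[
 J\geq\Lambda_\all-\frac{\log\ell+C}{2\ell}\,\Lambda_\all-\ell-\frac32 .
\]
The choice $n=\lceil\exp\sqrt{\Lambda_\all\log\Lambda_\all}\,\rceil$ yields \eqref{eq:sharp}.
\end{proof}

The families that attain \eqref{eq:sharp} are those in which one observes a random list containing $\theta$.

\begin{defn}
Let $\nu$ be a finitely supported law on the positive integers, and let $N$ be a common multiple of its support. The list family of $\nu$ has $\theta$ uniform on $\{1,\dots,N\}$. Under $P_\theta$ one draws $m\sim\nu$ and observes a subset of $\{1,\dots,N\}$, uniform among those of size $N/m$ that contain $\theta$.
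\end{defn}

If $|S|=N/m$, then $P(S)=\nu(m)/\binom N{N/m}$ and $P_\theta(S)=mP(S)\mathbf 1\{\theta\in S\}$. Hence $e^L\sim\nu$, even conditionally on $\theta$.

\begin{thm}\label{thm:up}
For every list family there is a finite valued TV-convex divergence $\D$ with
\[
 \D(P_\theta||P)\leq\big(\sqrt{\Lambda_\all}+2\big)^2\qquad\text{for all }\theta .
\]
\end{thm}

\begin{proof}
We may assume $\Lambda_\all>0$, since otherwise every $P_\theta$ equals $P$. For $v\in\R^N$ write $P_v=\sum_\theta v_\theta P_\theta$ and $v(S)=\sum_{\theta\in S}v_\theta$. Let $\E_m$ denote expectation over $m\sim\nu$. Then
\[
 \|P_v\|=\E_m\|v\|_{(m)},\qquad\|v\|_{(m)}\coloneqq m\,\E|v(S)|,
\]
where $S$ is a uniform subset of size $N/m$. A given point lies in $S$ with probability $1/m$, and two given points do with a probability $\pi\leq1/m^2$. Thus $\E v(S)^2=(1/m-\pi)\sum_\theta v_\theta^2+\pi(\sum_\theta v_\theta)^2$, and we have the two bounds
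\[
 \|v\|_{(m)}\leq\|v\|,\qquad\|v\|_{(m)}\leq\Big|\sum_\theta v_\theta\Big|+\Big(m\sum_\theta v_\theta^2\Big)^{1/2}.
\]

Let $w\in\mathcal P(\{1,\dots,N\})$, let $\sum_\theta h_\theta=0$, and put $H_m=\{\theta:mw_\theta>1\}$. Apply the first bound to the part of $h$ on $H_m$, and the second to the rest. For every $\rho\in\R^\X$ we get $\|\rho\|\leq X_1+X_2+X_3+X_4$, where
\begin{align*}
 X_1&=\sum_\theta c(w_\theta)|h_\theta|,& X_2&=\E_m|h(H_m)|,\\
 X_3&=\E_m\Big(m\sum_{\theta\notin H_m}h_\theta^2\Big)^{1/2},& X_4&=\|\rho-P_h\|,
\end{align*}
and $c(s)=\nu\{m:ms>1\}=\Prob(L>\log(1/s))$.

We control each term by its own convex function. Define $\varphi$ and $\omega_m$ on $[0,1]$ by
\[
 \varphi(y)=\int_0^y(y-s)\frac{c(s)^2}s\,ds,\qquad\omega_m(y)=\int_0^y\min\{ms,1\}\,ds,
\]
noting that $c$ vanishes near $0$. For $w$ as above and $R\in\mathcal P(\X)$, let
\begin{align*}
 F_1&=\sum_\theta\varphi(w_\theta),& F_2&=\frac12\E_m\Big(\sum_\theta\big(w_\theta-\tfrac1m\big)_+\Big)^2,\\
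 F_3&=\E_m\sum_\theta\omega_m(w_\theta),& F_4&=\frac12\sum_x\frac{(R(x)-P_w(x))^2}{P(x)}.
\end{align*}
These are continuous, nonnegative, convex functions of $(R,w)$. Along a segment with direction $(\rho,h)$ they are twice differentiable except at finitely many points, with
\begin{align*}
 F_1''&=\sum_{\theta:\,h_\theta\neq0}\frac{c(w_\theta)^2h_\theta^2}{w_\theta},& F_2''&=\E_m\,h(H_m)^2,\\
 F_3''&=\E_m\,m\sum_{\theta\notin H_m}h_\theta^2,& F_4''&=\sum_x\frac{(\rho(x)-P_h(x))^2}{P(x)}.
\end{align*}
In each case the Cauchy--Schwarz inequality gives $F_i''\geq X_i^2$.

Set $(b_1,b_2,b_3,b_4)=(\sqrt{\Lambda_\all},\frac34,1,\frac14)$, $b=\sum_ib_i$ and $F=b\sum_iF_i/b_i$. Outside the exceptional points,
\[
 F''\geq b\sum_iX_i^2/b_i\geq\Big(\sum_iX_i\Big)^2\geq\|\rho\|^2,
\]
and at those points $F'$ can only jump upward. So $F$ satisfies the inequality \eqref{eq:def}, with $\kappa=1$ and with distance measured in the variable $R$. Applying this between two minimizers shows that $\tilde F(R)=\min_wF(R,w)$ is $1$-convex in total variation.

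The functions $F_1,F_2,F_3$ are symmetric and convex in $w$, and $F_4(P,u)=0$. Hence $\tilde F$ is smallest at $P$. Put $\D(\cdot||P)=\tilde F-\tilde F(P)$, and let $\D$ be the relative entropy for all other second arguments. When $R=P_\theta$ and $w$ is the point mass at $\theta$, we have $F_2\leq\frac12$, $F_3\leq1$, $F_4=0$ and
\[
 F_1=\varphi(1)\leq\int_0^1\frac{c(s)^2}s\,ds=\int_0^\infty\Prob(L>s)^2ds=\Lambda_\all .
\]
Thus $F_i\leq b_i^2$ there for each $i$, and $\D(P_\theta||P)\leq b^2$.
\end{proof}

We can now prove the table in the introduction. For a family, let $\I_f\geq\I_\mon\geq\I_\all$ be the infima of $\sum_\theta\mu_\theta\D(P_\theta||P)$ over TV-convex $f$-divergences, over monotone TV-convex divergences, and over all TV-convex divergences.

\begin{thm}\label{thm:main}
Let $\varepsilon\in(0,1)$, and let $\ast$ stand for $f$, $\mon$ or $\all$. Every family satisfies
\[
 \I_\ast\geq(1-\varepsilon)\Lambda_\ast-C_\varepsilon,
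\]
and every list family satisfies
\[
 \I_\ast\leq(1+\varepsilon)\Lambda_\ast+C_\varepsilon .
\]
\end{thm}

\begin{proof}
Corollary \ref{cor:f} gives $\I_f\geq\E L-1=\Lambda_f-1$. For a list family the relative entropy gives $\I_f\leq\E L$.

Next, $\Lambda_\mon=(\E\sqrt L)^2$. Theorem \ref{thm:dplow}, Jensen's inequality and Lemma \ref{lem:G} give
\[
 \I_\mon\geq\frac12\Big(\sum_\theta\mu_\theta G(P_\theta||P)\Big)^2\geq\big(\sqrt{\Lambda_\mon}-C\big)_+^2 .
\]
For a list family, Lemma \ref{lem:G} gives $G(P_\theta||P)\leq\sqrt{2\Lambda_\mon}+C$ for every $\theta$, and we apply Theorem \ref{thm:dpup} with $\varepsilon/2$.

The statements about $\I_\all$ follow from Theorems \ref{thm:low} and \ref{thm:up}.
\end{proof}

To separate the three classes, let $T$ be a positive integer multiple of $\log2$. Take the list family in which $L=4^jT$ with probability $2^{-j}$ for $1\leq j\leq q$, and $L=0$ otherwise. Then
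\[
 \Lambda_f\geq2^qT,\qquad\Lambda_\mon=q^2T,\qquad\Lambda_\all\leq4qT .
\]
Letting $T$ and then $q$ tend to infinity shows that $\I_f/\I_\mon$ and $\I_\mon/\I_\all$ are both unbounded.

Sections \ref{sec:skew} and \ref{sec:dp} determine $\I_f$ and $\I_\mon$ for every individual family, to the accuracy of Theorem \ref{thm:main}. We do not determine $\I_\all$ for every family, and the law of $L$ cannot do so. Indeed, take a list family with rational $\nu$. Apply the kernel from the proof of Theorem \ref{thm:dplow} to $(P_\theta,P)$, with $n$ a multiple of the denominators of $P$. The equally weighted rearrangements of the resulting vector $p$ form a family with the same law of $L$. Averaging $\D(\cdot||u)$ over permutations and using Lemma \ref{lem:gauss} as in that proof, we see that the new family has $\I_\all\geq(\sqrt{\Lambda_\mon}-C)_+^2$ for large $n$.

\subsection{On mutual information and capacity}

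When $L$ is large and concentrated, the three rows of the table agree to first order. In particular, for memoryless families no strongly convex function improves on the relative entropy by a constant factor.

\begin{cor}\label{cor:cap}
Fix a family with mutual information $I=\sum_\theta\mu_\theta D(P_\theta||P)$. Consider the products $P_{\theta_1}\otimes\dots\otimes P_{\theta_k}$, with $\theta_1,\dots,\theta_k$ independent of law $\mu$. Let $F$ range over the real valued functions on their convex hull that are $1$-convex in total variation. Then, as $k\to\infty$,
\begin{align*}
 \inf_F\big\{\E F(P_{\theta_1}\otimes\dots\otimes P_{\theta_k})-F(P^{\otimes k})\big\}&=kI-O\big(\sqrt{k\log k}\big),\\
 \inf_F\big\{\sup F-\inf F\big\}&=k\,\mathrm{Cap}-O\big(\sqrt{k\log k}\big),
\end{align*}
where $\mathrm{Cap}$ is the capacity of the channel $\theta\mapsto P_\theta$, and the implied constants depend on the family.
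\end{cor}

\begin{proof}
The case $I=0$ is trivial. Otherwise, the information density of the product family is a sum of $k$ independent, identically distributed, bounded variables of mean $I$. Thus $\Lambda_\all=kI+O(\sqrt k)$, and \eqref{eq:sharp} gives the lower bound in the first line. The function $F=D(\cdot||P^{\otimes k})$ gives the upper bound $kI$.

For the second line, replace $\mu$ by a capacity achieving distribution, restricted to its support, and let $P_*$ be its barycenter. The oscillation of $F$ is at least the corresponding difference in the first line. Conversely, the optimality conditions for capacity give $D(P_\theta||P_*)\leq\mathrm{Cap}$ for every $\theta$. So $D(\cdot||P_*^{\otimes k})$ takes values in $[0,k\,\mathrm{Cap}]$ on the convex hull.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:G}]
Since $r^*$ is a nonincreasing probability density, $vr^*(v)\leq1$. The difference $\Phi^{-1}(1-v)-\sqrt{2\log(1/v)}$ is bounded on $(0,1/2]$. It is integrable on $[1/2,1)$, where $r^*\leq2$. Substitute $v=e^{-y}$, and let $\rho(y)=e^{-y}r^*(e^{-y})$, a probability density on $(0,\infty)$ that is bounded by $1$. We obtain
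\[
 \Big|G(P||Q)-\int_0^\infty\sqrt{2y}\,\rho(y)\,dy\Big|\leq C,
\]
while
\[
 \E_P\sqrt{2(\log r)_+}=\int_0^\infty\sqrt{2(y+\log\rho(y))_+}\;\rho(y)\,dy .
\]
The difference $d(y)=\sqrt y-\sqrt{(y+\log\rho(y))_+}$ satisfies
\[
 0\leq d(y)\leq\min\Big\{\sqrt y,\ \frac{\log(1/\rho(y))}{\sqrt y}\Big\}.
\]
Where $\rho(y)\geq(1+y)^{-2}$, this gives $d(y)\leq2\log(1+y)/\sqrt y\leq2$. Elsewhere $d(y)\rho(y)\leq\sqrt y\,(1+y)^{-2}$, which has integral $\pi/2$. Hence $0\leq\int_0^\infty d(y)\rho(y)\,dy\leq2+\pi/2$, and the lemma follows.
\end{proof}

\end{document}
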